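\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\cB{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cQ{\mathcal{Q}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\Real{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Distributed Mechanisms for Energy Communities with No Deficit and Optimal Off-Equilibrium Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study demand management in an energy community that pays time-dependent prices and a peak charge. Users have private concave utilities, the feasible set is a coordinate convex polytope, and a user's allocation and tax may depend only on the messages in her neighborhood in a connected undirected graph. Wei and Anastasopoulos gave a distributed mechanism for this setting that fully implements the optimum in pure Nash equilibria. Its feasibility and budget guarantees hold only at equilibrium. We give a continuous distributed mechanism, with messages less than half as long, that retains full implementation as well as individual rationality and exact budget balance at equilibrium. In addition, it runs no deficit at any message profile and has a convergent distributed learning algorithm.

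Our main result is that its allocation rule is optimal off equilibrium. If any deterministic distributed mechanism fully implements the optimum while keeping all allocations inside a given coordinate convex polytope, then so does ours, with suitable parameters. We deduce a necessary and sufficient condition on the constraints and the graph for full implementation with feasibility at every message profile. We also find an explicit constant $\rho^*$ that is the infimum of the worst-case overload factors compatible with full implementation. Its reciprocal is the supremum of the fractions of the optimal welfare gain that can be guaranteed with no overload.
\end{abstract}

\section{Introduction}

When a limited resource is shared among strategic users, the planner has to elicit the information on which a good allocation depends. Mechanism design does this by fixing messages, allocations and taxes so that the Nash equilibria (NE) of the resulting game are efficient. In a \emph{distributed} mechanism, the outcome of each user is computed from her own message and those of her neighbors in a communication graph.

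Wei and Anastasopoulos~\cite{WA} constructed such a mechanism for an energy community facing linear constraints and a peak charge. On every connected graph, their mechanism has a NE, and every NE is efficient, individually rational and budget balanced. They also gave a learning algorithm for the centralized version of the mechanism, and left learning in the distributed version as future work.

These guarantees say nothing about the other message profiles, which arise whenever users are still learning or make a mistake. The mechanism of~\cite{WA} delivers whatever is requested, so a line can be overloaded by any factor, and the taxes need not cover the energy bill. A central planner could prevent an overload by scaling down all requests. In a distributed mechanism, however, two distant groups of users may each see consistent messages while both claim the same capacity.

In this paper we determine exactly how much feasibility a distributed mechanism can guarantee, and we design a mechanism that provides it. We work with deterministic mechanisms, pure NE, concave utilities, connected undirected graphs and, as in~\cite{WA}, coordinate convex polytopes, i.e., polytopes that are closed under setting coordinates to zero.

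\subsection{Contributions}

\begin{itemize}
\item We design a continuous distributed mechanism that fully implements the optimum and is individually rational and exactly budget balanced at NE (Theorem~\ref{thm:ne}). Its taxes cover the energy bill at \emph{every} message profile (Theorem~\ref{thm:deficit}). Unlike in~\cite{WA}, utilities need not be differentiable, strictly concave or separable over time. With $N$ users and $T$ time slots, each user sends $(N+1)T$ numbers, which is less than half of what she sends in the distributed mechanism of~\cite{WA}.

\item We characterize the coordinate convex polytopes within which a fully implementing distributed mechanism can keep all of its allocations, and we show that our mechanism can be tuned to each of them (Theorem~\ref{thm:main}). The impossibility half allows arbitrary message spaces and requires no continuity, budget or participation property. As a special case, we decide when feasibility can hold at every profile (Corollary~\ref{cor:feas}).

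\item We compute the cost of local communication for each feasible set and graph (Theorem~\ref{thm:price}). Under full implementation, the infimum of the achievable overload factors is an explicit constant $\rho^*$. Without overload, the supremum of the achievable fractions of the optimal welfare gain is $1/\rho^*$.

\item We give a learning algorithm for our mechanism that uses only neighbors' messages and converges to a NE without strong concavity (Theorem~\ref{thm:learn}). The off-equilibrium guarantees apply to each of its iterates.
\end{itemize}

\subsection{Related Literature}

Feasibility out of equilibrium is a classical requirement for centralized mechanisms; see Hurwicz, Maskin and Postlewaite~\cite{HMP} and Postlewaite and Wettstein~\cite{PW}. In network problems it has been obtained by radial allocation~\cite{SA17}. Healy and Mathevet~\cite{HM} combine dynamic stability with budget balance out of equilibrium. More recently, Garjani, Shokri and Kebriaei~\cite{GSK} derived quadratic taxes from linear matrix inequalities, with coupling constraints and budget balance satisfied at NE. In these works the outcome functions may use the messages of all users.

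Besides~\cite{WA}, the closest works are two papers on distributed mechanisms. Sinha and Anastasopoulos~\cite{SA19} obtain budget balance at NE and, for utilities of bounded curvature, convergence of a whole class of learning dynamics. From them we take the idea that every user reports a copy of one global vector and faces a price set by her neighbors; our message dimension equals theirs. Heydaribeni and Anastasopoulos~\cite{HA} use shorter summary messages and a local form of radial allocation, which gives feasibility at NE. To our knowledge, the off-equilibrium feasibility attainable by distributed mechanisms has not been characterized before.

The loss caused by local information in linear programs has been studied for non-strategic agents~\cite{PY,FKMS}. There, an agent knows only a part of the input. Here, equilibrium messages can carry global information, and the difficulty is that its consistency can only be checked locally. Our lower bounds combine a cut-and-paste argument, of the kind used for locally checkable proofs~\cite{GS}, with Maskin's monotonicity argument~\cite{Maskin}. The encoding of a plan and its prices in one vector is the parametrization of Minty and Moreau~\cite{Minty,Moreau}. The learning algorithm combines Douglas--Rachford splitting~\cite{LM} with consensus averaging as used in distributed optimization~\cite{NO}.

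\section{Model and Preliminaries}

\subsection{The Demand Management Problem}

The community has a set $\cN$ of $N\ge2$ users and $T$ time slots. User $i$ consumes $x^i\in\Real^T$, where negative entries represent generation, and $x=(x^1,\ldots,x^N)$. Given unit prices $p_t$ and a peak price $p_0\ge0$, the energy bill is
\begin{equation*}
J(x)=\sum_{t=1}^T p_t\sum_{i\in\cN}x^i_t+p_0\max_t\sum_{i\in\cN}x^i_t .
\end{equation*}
User $i$ has a private utility $v^i$. An allocation is \emph{optimal} if it maximizes the welfare gain
\begin{equation*}
W(x)=\sum_{i\in\cN}\big(v^i(x^i)-v^i(0)\big)-J(x)
\end{equation*}
over the publicly known feasible set $\cX=\{x: a^l\cdot x\le b^l,\ l=1,\ldots,L\}$.

\begin{assumption}\label{as:X}
The set $\cX$ is nonempty, bounded, different from $\{0\}$, and coordinate convex.
\end{assumption}

For a vector $z$, let $\cB(z)$ be the box of vectors whose every coordinate lies between $0$ and the corresponding coordinate of $z$. A convex set that is closed under zeroing coordinates contains $\cB(z)$ whenever it contains $z$. In particular, $0\in\cX$ and $b^l\ge0$.

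For $S\subseteq\cN$, let $x_S$ be $x$ with the blocks outside $S$ set to zero, and let $\cX_S=\{x_S:x\in\cX\}\subseteq\cX$. The individual limits of user $i$ are $\cX^i=\{x^i:x\in\cX\}\subset\Real^T$. We write $E^iz\in\Real^{NT}$ for the vector with $z$ in block $i$ and zeros elsewhere, so $z\in\cX^i$ if and only if $E^iz\in\cX$. Unmarked norms are Euclidean, and $D=\max_{x\in\cX}\|x\|$.

\begin{assumption}\label{as:v}
Each $v^i$ is finite and concave on an open convex set containing $\cX^i$.
\end{assumption}

Our impossibility results use only \emph{quadratic profiles}, given by $v^i(z)=c^i\cdot z-\frac12\|z\|^2$ with $c\in\Real^{NT}$. These are separable, smooth and strictly concave, so they also belong to the model of~\cite{WA}.

\subsection{Mechanism Design Preliminaries}

\begin{assumption}\label{as:G}
The users are the nodes of a connected undirected graph.
\end{assumption}

Assumptions~\ref{as:X}--\ref{as:G} are in force throughout. Let $\cN(i)$ be the set of neighbors of $i$, let $d^i=|\cN(i)|$, and let $\cN[i]=\cN(i)\cup\{i\}$. Distances are always measured in the whole graph. Sets of users $S_1,\ldots,S_r$ are \emph{separated} if any two users taken from different sets are at distance at least $3$.

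A mechanism consists of message spaces $\cM^i$, allocation functions $\hat x^i(m)\in\Real^T$ and tax functions $\hat t^i(m)\in\Real$. It is \emph{distributed} if $\hat x^i$ and $\hat t^i$ depend only on $(m^j)_{j\in\cN[i]}$. The payoff of user $i$ is $u^i(m)=v^i(\hat x^i(m))-\hat t^i(m)$, and NE means pure NE. The mechanism \emph{fully implements} the optimum for a utility profile if a NE exists and every NE allocation is optimal.

Given $\cY\subseteq\Real^{NT}$, we call a mechanism \emph{$\cY$-safe} if $\hat x(m)\in\cY$ for every message profile $m$. One may think of $\cX$ as the rated limits of the equipment and of $\cY$ as what it can withstand. The case $\cY=\cX$ is feasibility at every profile, while $\cY=\rho\cX$ permits an overload by a factor $\rho$.

We use the following standard property of proximal maps~\cite{Moreau}.

\begin{fact}\label{fact:prox}
Let $f$ be convex and continuous on a nonempty compact convex set $Z$, and let $z\in Z$. Then $z$ minimizes $f+\frac12\|\cdot-\omega\|^2$ over $Z$ if and only if $z$ maximizes $z'\mapsto(\omega-z)\cdot z'-f(z')$ over $Z$.
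\end{fact}

\section{The Distributed Mechanism}\label{sec:mech}

\subsection{The Message Space}

A vector $\omega\in\Real^{NT}$ encodes a \emph{plan} and a \emph{price vector},
\begin{equation*}
P(\omega)=\argmin_{x\in\cX}\Big\{J(x)+\tfrac12\|x-\omega\|^2\Big\},\qquad \Pi(\omega)=\omega-P(\omega),
\end{equation*}
whose blocks we denote by $P^i(\omega)$ and $\Pi^i(\omega)$. Define the rent $R(\pi)=\max_{x\in\cX}\{\pi\cdot x-J(x)\}$. It is nonnegative and $D$-Lipschitz. By Fact~\ref{fact:prox},
\begin{equation}\label{eq:rent}
R(\Pi(\omega))=\Pi(\omega)\cdot P(\omega)-J(P(\omega)).
\end{equation}
Comparing the maximizers for two arguments gives
\begin{equation}\label{eq:mono}
(\Pi(\omega)-\Pi(\omega'))\cdot(P(\omega)-P(\omega'))\ge0 .
\end{equation}
Since $P+\Pi$ is the identity, it follows that $P$ and $\Pi$ are $1$-Lipschitz.

The message of user $i$ is
\begin{equation*}
m^i=(y^i,\omega^i)\in\cX^i\times\Real^{NT}.
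\end{equation*}
Here $y^i$ is her demand, and $\omega^i$ is her report of the plan and prices of the whole community. The message has $(N+1)T$ components. In the distributed mechanism of~\cite{WA}, every message has at least $2L+3T$ components. This exceeds $2(N+1)T$, because a nonempty bounded polyhedron in $\Real^{NT}$ needs $L\ge NT+1$ inequalities.

\subsection{The Allocation and Tax Functions}

The mechanism has parameters $\eta\in(0,1]$, $K>0$ and $M>0$, which will be chosen from public data only. Define
\begin{subequations}
\begin{align}
g^j&=E^j\big(y^j-P^j(\omega^j)\big),\\
\tau^i&=\frac1{d^i}\sum_{j\in\cN(i)}(\omega^j+g^j),\label{eq:tau}\\
\eps^i&=\|\omega^i-\tau^i\|+\max_{j\in\cN(i)}\big(\|\omega^j-\tau^i\|+\|g^j\|\big).\label{eq:eps}
\end{align}
\end{subequations}
The \emph{gap} $g^j$ compares the demand of user $j$ with her share of the plan she reports. The \emph{target} $\tau^i$ is the report that user $i$ is asked to make. The \emph{discord} $\eps^i$ measures the inconsistency in her neighborhood. Note that $\tau^i$ does not depend on $m^i$, and that $\eps^i$ does not depend on $y^i$.

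User $i$ is offered the menu
\begin{equation*}
\cQ^i=(1-\eta)\,\cB\big(P^i(\tau^i)\big)+\eta\,\cX^i .
\end{equation*}
This Minkowski sum is compact, convex and closed under zeroing coordinates, and $P^i(\tau^i)\in\cQ^i\subseteq\cX^i$. Let $\bar y^i$ be the Euclidean projection of $y^i$ onto $\cQ^i$. For $\delta\ge0$, let $\cut_\delta$ be the map that replaces each coordinate $z_t$ by $\operatorname{sign}(z_t)\max\{|z_t|-\delta,0\}$. The outcome functions are
\begin{align}
\hat x^i(m)&=\cut_{K\eps^i}(\bar y^i),\label{eq:alloc}\\
\hat t^i(m)&=\Pi^i(\tau^i)\cdot\hat x^i(m)-\frac1N R\big(\Pi(\tau^i)\big)+M\big(1+\|\Pi(\tau^i)\|\big)\eps^i .\label{eq:tax}
\end{align}

Thus a user picks a point of her menu and is curtailed by an amount proportional to her discord. The tax has three parts: a payment at a price she cannot influence, an equal share of the rent, and a fine for discord.

The mechanism is distributed, and $\hat x^i(m)\in\cQ^i\subseteq\cX^i$ at every profile. The menu varies continuously with $m$ in the Hausdorff metric, so $\bar y^i$ and both outcome functions are continuous.

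\subsection{Properties}

We first relate reports to optimal allocations, and then show that all reports agree at NE. Call $\omega$ \emph{clearing} if, for every $i$, the point $P^i(\omega)$ maximizes $v^i(z)-\Pi^i(\omega)\cdot z$ over $\cX^i$.

\begin{lemma}\label{lem:clear}
An allocation is optimal if and only if it equals $P(\omega)$ for a clearing $\omega$. In particular, a clearing vector exists.
\end{lemma}
\begin{IEEEproof}
Let $\omega$ be clearing and $\pi=\Pi(\omega)$. Up to a constant,
\begin{equation*}
W(x)=\sum_i\big(v^i(x^i)-\pi^i\cdot x^i\big)+\big(\pi\cdot x-J(x)\big).
\end{equation*}
By the definition of clearing and by~\eqref{eq:rent}, $P(\omega)$ maximizes every term over $\cX$.

Conversely, let $x$ be optimal; such a point exists by compactness. Subdifferentials of proper convex functions add when the relative interiors of their domains meet~\cite[Thm.~23.8]{Rock}. Apply this to $-\sum_iv^i$ and to $J$ restricted to $\cX$. We obtain $\pi$ such that each $\pi^i$ is a supergradient of $v^i$ at $x^i$, and $x$ maximizes $\pi\cdot x'-J(x')$ over $\cX$. By Fact~\ref{fact:prox}, $\omega=x+\pi$ has $P(\omega)=x$ and $\Pi(\omega)=\pi$, so it is clearing.
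\end{IEEEproof}

Let $m(\omega)$ be the profile in which each user $i$ sends $(P^i(\omega),\omega)$.

\begin{lemma}\label{lem:cons}
Every NE equals $m(\omega)$ for some $\omega$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\delta=\|\omega^i-\tau^i\|>0$ for some $i$. Let user $i$ deviate to $(\cut_{K\delta}(\bar y^i),\tau^i)$. Her target and menu are unchanged, her new demand lies in the menu, and her discord becomes $\eps^i-\delta$. Since $\cut_{K(\eps^i-\delta)}\circ\cut_{K\delta}=\cut_{K\eps^i}$, she receives the same allocation and pays a strictly smaller fine.

Hence $\omega^i=\tau^i$ for all $i$ at a NE. Multiplying by $d^i$ and summing over $i$ gives $\sum_jd^jg^j=0$. The gaps occupy different blocks, so they all vanish. Each report is then the average of the neighboring reports. On a connected graph this forces the reports to be equal, as one sees by considering the maximum of each coordinate.
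\end{IEEEproof}

\begin{theorem}[Full Implementation]\label{thm:ne}
For all $\eta\in(0,1]$ and $K,M>0$, the NE are exactly the profiles $m(\omega)$ with $\omega$ clearing. Thus NE exist, and the NE allocations are exactly the optimal allocations. At every NE $m$,
\begin{equation*}
u^i(m)\ge v^i(0)\quad\text{for all }i,\qquad\text{and}\qquad \sum_i\hat t^i(m)=J(\hat x(m)).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
At $m(\omega)$ all targets equal $\omega$, all discords vanish, and the allocation is $P(\omega)$. Put $\pi=\Pi(\omega)$ and $\varphi^i(z)=v^i(z)-\pi^i\cdot z$. Any deviation gives user $i$ some $z\in\cQ^i$ and a payoff of at most $\varphi^i(z)+R(\pi)/N$. For each $z\in\cQ^i$, the message $(z,\omega)$ attains this payoff. So $m(\omega)$ is a NE if and only if each $P^i(\omega)$ maximizes $\varphi^i$ over $\cQ^i$.

The menu lies in $\cX^i$ and contains $(1-\eta)P^i(\omega)+\eta z$ for all $z\in\cX^i$. By concavity, $P^i(\omega)$ therefore maximizes $\varphi^i$ over $\cQ^i$ if and only if it does so over $\cX^i$. Lemmas~\ref{lem:clear} and~\ref{lem:cons} now give the description of the NE.

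At a NE we have $u^i\ge\varphi^i(0)+R(\pi)/N\ge v^i(0)$. The taxes add up to $\pi\cdot P(\omega)-R(\pi)$, which equals $J(P(\omega))$ by~\eqref{eq:rent}.
\end{IEEEproof}

We now turn to arbitrary profiles. Call a nonempty set $C\subseteq\cN$ \emph{linked} if any two of its members are joined by a chain of members of $C$ in which consecutive users are at distance at most $2$. Within a linked set, the largest discord controls all disagreement.

\begin{lemma}\label{lem:est}
Fix any message profile and a linked set $C$, and let $o\in C$ have the largest discord in $C$. Then
\begin{align}
\|\tau^i-\tau^o\|&\le2(N-1)\eps^o&&\text{for all }i\in C,\label{eq:est1}\\
\|\bar y^i-P^i(\tau^o)\|&\le2N\eps^o&&\text{for all }i\in C\text{ with a neighbor in }C.\label{eq:est2}
\end{align}
\end{lemma}
\begin{IEEEproof}
If $i$ and $j$ are at distance at most $2$, there is $k\in\cN[i]\cap\cN[j]$. By~\eqref{eq:eps},
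\begin{equation*}
\|\tau^i-\tau^j\|\le\|\tau^i-\omega^k\|+\|\omega^k-\tau^j\|\le\eps^i+\eps^j .
\end{equation*}
Summing along a chain with at most $N-1$ steps proves~\eqref{eq:est1}. Now let $j\in C$ be a neighbor of $i$. Projection onto $\cQ^i$ is nonexpansive and fixes $P^i(\tau^i)$, so
\begin{equation*}
\|\bar y^i-P^i(\tau^i)\|\le\|y^i-P^i(\tau^i)\|\le\|g^i\|+\|\omega^i-\tau^i\|\le\eps^j+\eps^i\le2\eps^o .
\end{equation*}
Together with~\eqref{eq:est1}, this gives~\eqref{eq:est2}.
\end{IEEEproof}

\begin{theorem}[No Deficit]\label{thm:deficit}
Let $\Lambda$ be a Lipschitz constant of $J$, and let
\begin{equation}\label{eq:M}
M\ge N(2N+K\sqrt T)(1+\Lambda)+3N^2D .
\end{equation}
Then $\sum_i\hat t^i(m)\ge J(\hat x(m))$ at every message profile $m$.
\end{theorem}
\begin{IEEEproof}
The fine of the user with the largest discord covers the shortfall of the entire community. The calculation is in Appendix~\ref{app:deficit}.
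\end{IEEEproof}

The allocation does not involve $M$. From now on we take $M$ as in~\eqref{eq:M}, so Theorems~\ref{thm:ne} and~\ref{thm:deficit} apply whichever $\eta$ and $K$ we choose.

\section{Optimal Off-Equilibrium Feasibility}

\subsection{The Main Theorem}

There are two obstacles to feasibility. First, separated groups cannot detect that they follow different plans. Second, a user must be able to move away from her planned share, since otherwise equilibria would not respond to her utility, and only her neighbors can be curtailed to make room. We now describe the allocations to which these obstacles lead.

The \emph{clusters} of a set $S\subseteq\cN$ are its maximal linked subsets. They partition $S$ and are separated. Let $I(S)$ be the set of members of $S$ with no neighbor in $S$. Define the polytope
\begin{equation*}
\cX[S]=\{x:\ x=x_S,\ \text{and } x_C\in\cX\text{ for every cluster $C$ of $S$}\},
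\end{equation*}
and, for $\eta\in(0,1]$, the set
\begin{equation}\label{eq:H}
\cH_\eta=\Big\{x+\eta\sum_{i\in I(S)}E^i(z^i-x^i):\ S\subseteq\cN,\ x\in\cX[S],\ z^i\in\cX^i\Big\}.
\end{equation}
In words, each cluster follows its own feasible plan, and each user without a neighbor in $S$ may move a fraction $\eta$ of the way to any point within her individual limits. Taking $z^i=x^i$ shows that $\cX[S]\subseteq\cH_\eta$. The main theorem says that these two obstacles are the only ones.

\begin{theorem}[Optimal Safety]\label{thm:main}
Let $\cY\subset\Real^{NT}$ be a coordinate convex polytope. The following are equivalent.
\begin{enumerate}
\item[(a)] Some $\cY$-safe distributed mechanism fully implements the optimum for all quadratic profiles.
\item[(b)] $\cH_\eta\subseteq\cY$ for some $\eta\in(0,1]$.
\item[(c)] The mechanism~\eqref{eq:alloc}--\eqref{eq:tax} is $\cY$-safe for some $\eta$ and $K$.
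\end{enumerate}
In (c) one can take any $\eta$ satisfying (b) and any
\begin{equation}\label{eq:K}
K\ge2N\max_a\frac{\|a\|_1}{a_{\min}} ,
\end{equation}
where $a$ ranges over the nonzero normals in a finite system of inequalities defining $\cY$, and $a_{\min}$ is the smallest absolute value of a nonzero entry of $a$.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:ne} shows that (c) implies (a). Appendix~\ref{app:nec} shows that (a) implies (b), by pasting together equilibria of different utility profiles. Appendix~\ref{app:suf} shows that (b) implies (c). The idea there is that, in each cluster of users who load a constraint, curtailing the user with the largest discord offsets the errors of the whole cluster.
\end{IEEEproof}

\begin{corollary}[Feasibility at Every Profile]\label{cor:feas}
An $\cX$-safe distributed mechanism that fully implements the optimum for all quadratic profiles exists if and only if
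\begin{align}
\cX_{\{i\}}+\cX_{\cN\setminus\cN[i]}&\subseteq\cX\quad\text{for every user }i,\tag{F1}\label{F1}\\
\cX_S+\cX_{S'}&\subseteq\cX\quad\text{for all separated }S,S'.\tag{F2}\label{F2}
\end{align}
In that case our mechanism is $\cX$-safe with $\eta=1$ and $K$ as in~\eqref{eq:K}.
\end{corollary}
\begin{IEEEproof}
Assume \eqref{F1} and \eqref{F2}. Adding one cluster at a time and using \eqref{F2} gives $\cX[S]\subseteq\cX_S$. By \eqref{F1}, replacing a block $i\in I(S)$ of a point of $\cX_S$ by any element of $\cX^i$ gives another point of $\cX_S$. Hence $\cH_1\subseteq\cX$, and Theorem~\ref{thm:main} applies.

Conversely, if such a mechanism exists, then $\cH_\eta\subseteq\cX$ for some $\eta>0$. If $S$ and $S'$ are separated, every cluster of $S\cup S'$ lies in one of them. Thus $\cX_S+\cX_{S'}\subseteq\cX[S\cup S']\subseteq\cX$, which is \eqref{F2}. Next, fix $i$ and $z\in\cX^i$, and let $S=\cN\setminus\cN(i)$. Then $i\in I(S)$ and $\cX_S\subseteq\cX[S]$, so the map $x\mapsto x+\eta E^i(z-x^i)$ sends $\cX_S$ into itself. Starting from $x\in\cX_{\cN\setminus\cN[i]}$, its iterates converge to $x+E^iz$. Since $\cX$ is closed, \eqref{F1} follows.
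\end{IEEEproof}

\subsection{The Cost of Local Communication}

When these conditions fail, the planner must accept some overload or some loss of welfare. One constant governs both. Let $h^l(S)=\max_{x\in\cX_S}a^l\cdot x$ be the largest load that the users in $S$ can feasibly place on constraint $l$, so that $0\le h^l(S)\le b^l$. Define
\begin{equation}\label{eq:rho}
\rho^*=\max_{l:\,b^l>0}\ \ \max_{S_1,\ldots,S_r\text{ separated}}\ \frac1{b^l}\sum_{k=1}^r h^l(S_k).
\end{equation}
A ray from the origin through a nonzero point of $\cX$ leaves $\cX$ through a constraint with $b^l>0$. For this constraint $h^l(\cN)=b^l$, so $\rho^*\ge1$.

\begin{theorem}[Overload and Welfare]\label{thm:price}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\rho>\rho^*$, our mechanism is $\rho\cX$-safe with suitable parameters. For $0<\rho<\rho^*$, no $\rho\cX$-safe distributed mechanism fully implements the optimum for all quadratic profiles.
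\item[(ii)] For every $\theta\in(0,1/\rho^*)$, our mechanism built on $\theta\cX$ in place of $\cX$ is $\cX$-safe with suitable parameters, and all of its NE satisfy $W(\hat x)\ge\theta\max_\cX W$. For $\theta>1/\rho^*$, no $\cX$-safe distributed mechanism has, for every quadratic profile, a NE satisfying this inequality.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:price}.
\end{IEEEproof}

Whether the factor $\rho^*$ itself is attained in (i) is decided by Theorem~\ref{thm:main} with $\cY=\rho^*\cX$. Section~\ref{sec:ex} shows that both answers occur.

\section{A Learning Algorithm for the Distributed Mechanism}

Since utilities are private, users cannot compute a NE in advance. We give an iteration in which each user needs only the public data, her own utility and her neighbors' messages. Define the regularized demand
\begin{equation*}
Z^i(\omega)=\argmax_{z\in\cX^i}\Big\{v^i(z)-\Pi^i(\omega)\cdot z-\tfrac12\|z-P^i(\omega)\|^2\Big\}.
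\end{equation*}
In each round of Algorithm~\ref{alg}, a user shifts her demand from the plan toward $Z^i$, and then moves her report halfway to her target.

\begin{algorithm}[ht]
\caption{Distributed learning, as run by user $i$}\label{alg}
\KwData{An arbitrary $\omega^i(0)\in\Real^{NT}$ and common step sizes $\alpha_k\in(0,1]$.}
\For{$k=0,1,2,\ldots$}{
$y^i(k)=(1-\alpha_k/d^i)\,P^i(\omega^i(k))+(\alpha_k/d^i)\,Z^i(\omega^i(k))$\;
send $m^i(k)=(y^i(k),\omega^i(k))$ to the neighbors\;
compute $\tau^i(k)$ from their messages by~\eqref{eq:tau}\;
$\omega^i(k+1)=\big(\omega^i(k)+\tau^i(k)\big)/2$\;
}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Suppose that $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. If all users follow Algorithm~\ref{alg}, then $m(k)$ converges to a NE from any initial reports, and $\hat x(m(k))$ converges to an optimal allocation.
\end{theorem}
\begin{IEEEproof}
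See Appendix~\ref{app:learn}.
\end{IEEEproof}

The guarantees on deficit and safety hold at every profile. They therefore hold in every round, even if some users abandon the algorithm.

\section{A Concrete Example}\label{sec:ex}

\subsection{A Shared Feeder}

Suppose that each user can draw one unit per slot through a common feeder of capacity $b$, where $1\le b<N$:
\begin{equation*}
\cX=\Big\{x:\ 0\le x^i_t\le1\text{ for all }i,t,\quad \sum_ix^i_t\le b\text{ for all }t\Big\}.
\end{equation*}
For a feeder constraint, $h^l(S)=\min\{b,|S|\}$. Hence $\rho^*$ is the maximum of $\sum_k\min\{1,|S_k|/b\}$ over separated families.

Condition \eqref{F1} reads $1+\min\{b,N-1-d^i\}\le b$, which is equivalent to $N-b\le d^i$. Condition \eqref{F2} says that $|S|+|S'|\le b$ for all nonempty separated $S,S'$. Let $\kappa$ be the least number of users left outside such a pair, with $\kappa=\infty$ if there is no such pair. By connectivity, $\kappa\ge2$. Corollary~\ref{cor:feas} shows that full implementation with feasibility at every profile is possible if and only if
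\begin{equation*}
N-b\le\min\Big\{\kappa,\ \min_id^i\Big\}.
\end{equation*}

On a complete graph this always holds. On a cycle it means $b\ge N-2$, and on a tree it means $b\ge N-1$. On a star with $b<N-1$ we have $\rho^*=1$, so some overload is unavoidable, although it can be made arbitrarily small. On a path with $b=1$ we have $\rho^*=\lceil N/3\rceil$. In particular, passing from a graph to a spanning tree, which is harmless for the equilibrium results of~\cite{WA}, can raise $\rho^*$ from $1$ to $\lceil N/3\rceil$.

\subsection{The Peak Charge and Exact Balance}

Theorem~\ref{thm:deficit} allows a surplus off equilibrium. In general this cannot be avoided by an $\cX$-safe mechanism, even when \eqref{F1} and \eqref{F2} hold because there are no coupling constraints.

\begin{proposition}\label{prop:bb}
Consider a path of $10$ users with $T=2$, $p_0>0$ and $\cX=[0,1]^{20}$. No $\cX$-safe distributed mechanism that fully implements the optimum for all quadratic profiles satisfies $\sum_i\hat t^i(m)=J(\hat x(m))$ for all $m$.
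\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:bb}.
\end{IEEEproof}

\section{Conclusions}

We designed a distributed mechanism that retains the equilibrium guarantees of~\cite{WA}, never runs a deficit, and can be learned with local communication. Among deterministic distributed mechanisms that fully implement the optimum in pure NE, it can match every safety guarantee given by a coordinate convex polytope.

The fines used for this purpose can be large, and a user can be fined for discord among her neighbors, so individual rationality is guaranteed only at NE. We do not know whether optimal safety is compatible with messages as short as those of~\cite{HA}, or with convergence of a whole class of dynamics as in~\cite{SA19}. It also remains open to characterize the instances in which safety can be combined with exact budget balance at every profile.

\appendix

\subsection{Proof of Theorem~\ref{thm:deficit}}\label{app:deficit}
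\begin{IEEEproof}
Apply Lemma~\ref{lem:est} with $C=\cN$. Write $\eps=\eps^o$, $x=P(\tau^o)$, $\pi=\Pi(\tau^o)$ and $\mu=N(2N+K\sqrt T)$. Curtailment moves $\bar y^i$ by at most $K\sqrt T\eps$. Summing over users and using~\eqref{eq:est2}, we get $\|\hat x-x\|\le\mu\eps$. Moreover, $\|\Pi(\tau^i)-\pi\|\le2N\eps$ by~\eqref{eq:est1}, and $\|\hat x^i\|\le D$. Therefore
\begin{align*}
\sum_i\Pi^i(\tau^i)\cdot\hat x^i&\ge\pi\cdot x-\mu\|\pi\|\eps-2N^2D\eps,\\
\frac1N\sum_iR(\Pi(\tau^i))&\le R(\pi)+2ND\eps,\\
J(\hat x)&\le J(x)+\mu\Lambda\eps .
\end{align*}
All fines are nonnegative, and that of user $o$ is $M(1+\|\pi\|)\eps$. Using~\eqref{eq:rent} and $2N\le N^2$, we obtain
\begin{equation*}
\sum_i\hat t^i-J(\hat x)\ge\big[M(1+\|\pi\|)-\mu(\|\pi\|+\Lambda)-3N^2D\big]\eps ,
\end{equation*}
which is nonnegative by~\eqref{eq:M}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}: (a) Implies (b)}\label{app:nec}

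We need two lemmas, one for each of the two obstacles.

\begin{lemma}\label{lem:paste}
Let a distributed mechanism be $\cY$-safe, with $\cY$ coordinate convex. If $S_1,\ldots,S_r$ are separated and $m_1,\ldots,m_r$ are any message profiles, then $\sum_k\hat x(m_k)_{S_k}\in\cY$.
\end{lemma}
\begin{IEEEproof}
The sets $\bigcup_{i\in S_k}\cN[i]$ are pairwise disjoint. Choose a profile $m$ that agrees with $m_k$ on the $k$-th of them. Then $\hat x^i(m)=\hat x^i(m_k)$ for $i\in S_k$. Setting the remaining blocks of $\hat x(m)\in\cY$ to zero proves the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:move}
Let a mechanism fully implement the optimum for all quadratic profiles. For each $x\in\cX$ there is a profile $m[x]$ with $\hat x(m[x])=x$ and the following property. If $i\in\cN$ and $q\in\Real^T$ satisfy $q\cdot x^i<\max_{z\in\cX^i}q\cdot z$, then some unilateral deviation from $m[x]$ gives user $i$ an allocation $\tilde x^i$ with $q\cdot\tilde x^i>q\cdot x^i$.
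\end{lemma}
\begin{IEEEproof}
Choose the quadratic profile $c$ so that $c-x$ is a subgradient of $J$ at $x$. Then $x$ is the unique maximizer of the strictly concave function $W$. Let $m[x]$ be a NE for this profile. Its allocation is $x$.

Suppose that the property fails for $i$ and $q$, and replace $c^i$ by $c^i+sq$ with $s>0$. The gain from a deviation of user $i$ changes by $s\,q\cdot(\tilde x^i-x^i)\le0$, and the payoffs of the other users do not change. So $m[x]$ remains a NE, and $x$ must remain optimal for all $s>0$. However, there is $z\in\cX^i$ with $q\cdot z>q\cdot x^i$, and for large $s$ the feasible point $E^iz$ has higher welfare than $x$. This is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof that (a) implies (b)]
Fix $S\subseteq\cN$ and $x\in\cX[S]$. Lemma~\ref{lem:paste}, applied to the clusters $C$ of $S$ and the profiles $m[x_C]$, shows that $x\in\cY$. Let $a\cdot x'\le\bar b$ be one of the inequalities defining $\cY$. We claim that
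\begin{equation}\label{eq:tight}
a\cdot x=\bar b\quad\Longrightarrow\quad a\cdot E^i(z-x^i)\le0\quad\text{for all }i\in I(S),\ z\in\cX^i .
\end{equation}

Suppose that this fails for some $i$, and let $C$ be her cluster. Apply Lemma~\ref{lem:move} to $x_C$, with $q$ equal to block $i$ of $a$. User $i$ has a deviation from $m[x_C]$ whose allocation satisfies $a\cdot E^i(\tilde x^i-x^i)>0$. She has no neighbor in $S$, so this deviation leaves the allocations of the other members of $C$ unchanged. Now apply Lemma~\ref{lem:paste} again, with the deviation profile in place of $m[x_C]$. It gives $x+E^i(\tilde x^i-x^i)\in\cY$, although this point violates the inequality. This proves~\eqref{eq:tight}.

Consider the point in~\eqref{eq:H} when $x$ is a vertex of $\cX[S]$. If $a\cdot x=\bar b$, it satisfies the inequality for every $\eta$, by~\eqref{eq:tight}. If $a\cdot x<\bar b$, it does so for all small $\eta$, uniformly in the $z^i$, since the sets $\cX^i$ are bounded. There are finitely many sets $S$, vertices and inequalities, so a single $\eta>0$ works for all of them. For fixed $S$ and $(z^i)$, the point in~\eqref{eq:H} is an affine function of $x$. Convexity of $\cY$ therefore extends the conclusion from the vertices to all of $\cX[S]$.
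\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}: (b) Implies (c)}\label{app:suf}
\begin{IEEEproof}
Let $\cH_\eta\subseteq\cY$ and let $K$ satisfy~\eqref{eq:K}. Fix a message profile and a defining inequality $a\cdot x\le\bar b$ of $\cY$ with $a\ne0$. In this proof $a^i_t$ denotes the entry of $a$ for user $i$ and slot $t$. Let
\begin{equation*}
F=\{(i,t):a^i_t\hat x^i_t>0\}.
\end{equation*}
If $F$ is empty, then $a\cdot\hat x\le0\le\bar b$, because $0\in\cY$. Otherwise, let $S$ be the set of users that occur in $F$, and let $\tilde a$ be $a$ with the entries outside $F$ set to zero.

For $(i,t)\in F$, the coordinate $\hat x^i_t$ is nonzero and has the sign of $a^i_t$. It has therefore been curtailed by the full amount $K\eps^i$, and $a^i_t\hat x^i_t=a^i_t\bar y^i_t-K\eps^i|a^i_t|$. Summing over $F$ gives
\begin{equation}\label{eq:saving}
a\cdot\hat x\le\tilde a\cdot\hat x\le\tilde a\cdot\bar y-Ka_{\min}\sum_{i\in S}\eps^i .
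\end{equation}

We next construct $\zeta\in\cH_\eta$ that is close to $\bar y$ on $S$. For each cluster $C$ of $S$, let $o(C)$ be a member with the largest discord. Set $\xi^i=\zeta^i=0$ for $i\notin S$. For $i$ in a cluster $C$ there are two cases.

\emph{Case 1: $i\notin I(S)$.} User $i$ has a neighbor in $S$, and this neighbor belongs to $C$. Set $\xi^i=\zeta^i=P^i(\tau^{o(C)})$. By~\eqref{eq:est2}, $\|\bar y^i-\zeta^i\|\le2N\eps^{o(C)}$.

\emph{Case 2: $i\in I(S)$.} Since $\bar y^i\in\cQ^i$, there are $z^i\in\cX^i$ and $\sigma_t\in[0,1]$ such that
\begin{equation*}
\bar y^i_t=(1-\eta)\sigma_tP^i_t(\tau^i)+\eta z^i_t\quad\text{for all }t .
\end{equation*}
Set $\xi^i_t=\sigma_tP^i_t(\tau^{o(C)})$ and $\zeta^i=(1-\eta)\xi^i+\eta z^i$. By~\eqref{eq:est1}, we again have $\|\bar y^i-\zeta^i\|\le2N\eps^{o(C)}$.

For every cluster, $\xi_C\in\cB(P(\tau^{o(C)}))\subseteq\cX$. Hence $\xi\in\cX[S]$ and $\zeta\in\cH_\eta\subseteq\cY$. Zeroing the coordinates of $\zeta$ outside $F$ gives another point of $\cY$, so $\tilde a\cdot\zeta\le\bar b$. Consequently, by~\eqref{eq:K},
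\begin{equation*}
\tilde a\cdot\bar y\le\bar b+2N\|a\|_1\sum_C\eps^{o(C)}\le\bar b+Ka_{\min}\sum_{i\in S}\eps^i .
\end{equation*}
Combining this with~\eqref{eq:saving} gives $a\cdot\hat x\le\bar b$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}
\begin{IEEEproof}
\emph{Achievability.} Let $\rho>\rho^*$ and $\eta=\min\{1,(\rho-\rho^*)/N\}$. A point of $\cH_\eta$ has the form $(1-\eta)x+\eta x'$, where $x\in\cX[S]$ and block $i$ of $x'$ lies in $\cX^i$ for every $i$. For each $l$,
\begin{equation*}
a^l\cdot x\le\sum_Ch^l(C)\le\rho^*b^l,\qquad a^l\cdot x'\le\sum_ih^l(\{i\})\le Nb^l,
\end{equation*}
where $C$ runs over the clusters of $S$. This includes the case $b^l=0$, in which $h^l$ vanishes. Thus $\cH_\eta\subseteq\rho\cX$, and Theorem~\ref{thm:main} gives the first claim of (i).

Replacing $\cX$ by $\theta\cX$ does not change $\rho^*$. If $\theta<1/\rho^*$, the previous paragraph with $\rho=1/\theta$ therefore makes the mechanism built on $\theta\cX$ an $\cX$-safe one. By Theorem~\ref{thm:ne}, its NE allocations maximize $W$ over $\theta\cX$. Since $W$ is concave and $W(0)=0$, we have $W(\theta x)\ge\theta W(x)$ for all $x\in\cX$. This proves the first claim of (ii).

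\emph{Impossibility.} Fix $l$ and $S_1,\ldots,S_r$ attaining the maximum in~\eqref{eq:rho}. For (i), choose $x_k\in\cX_{S_k}$ with $a^l\cdot x_k=h^l(S_k)$. For a $\rho\cX$-safe mechanism that fully implements the optimum, Lemmas~\ref{lem:paste} and~\ref{lem:move} give $\sum_kx_k\in\rho\cX$. Hence $\rho^*b^l\le\rho b^l$.

For (ii), suppose that an $\cX$-safe distributed mechanism achieves the fraction $\theta>0$ at some NE of every quadratic profile. Let $\Gamma=\max_{x\in\cX}|\frac12\|x\|^2+J(x)|$. For $s>0$ and each $k$, take the quadratic profile $c=s\,(a^l)_{S_k}$, and let $m_k$ be such a NE. For this profile, $|W(x)-s\,a^l\cdot x_{S_k}|\le\Gamma$ on $\cX$. Therefore
\begin{equation*}
a^l\cdot\hat x(m_k)_{S_k}\ge\theta h^l(S_k)-(1+\theta)\Gamma/s .
\end{equation*}
By Lemma~\ref{lem:paste}, the left sides add up to at most $b^l$. Letting $s\to\infty$ gives $\theta\rho^*\le1$.
\end{IEEEproof}

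\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}
\begin{IEEEproof}
Let $Z=(Z^1,\ldots,Z^N)$ and $\Phi=P-Z$. The proof has three steps.

\emph{Step 1: properties of $\Phi$.} By Fact~\ref{fact:prox}, $Z^i(\omega)$ is the unique $z\in\cX^i$ that maximizes
\begin{equation*}
z'\mapsto v^i(z')-\big(\Pi^i(\omega)-P^i(\omega)+z\big)\cdot z'
\end{equation*}
over $\cX^i$. In particular, $\Phi(\omega)=0$ if and only if $\omega$ is clearing. Let $\Delta$ denote the difference between the values at two arguments. Comparing the two maximizers gives $(\Delta\Pi-\Delta\Phi)\cdot(\Delta P-\Delta\Phi)\le0$. Expanding and using~\eqref{eq:mono}, we get
\begin{equation}\label{eq:coco}
\Delta\Phi\cdot\Delta\omega\ge\|\Delta\Phi\|^2 .
\end{equation}
Thus $\Phi$ is $1$-Lipschitz. Also, $\|\Phi^i(\omega)\|\le2D$.

\emph{Step 2: the reports reach consensus.} Put $d=\sum_id^i$ and
\begin{equation*}
\bar\omega_k=\frac1d\sum_id^i\omega^i(k),\qquad e_k=\Big(\sum_id^i\|\omega^i(k)-\bar\omega_k\|^2\Big)^{1/2}.
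\end{equation*}
In the algorithm, $g^j(k)=-(\alpha_k/d^j)E^j\Phi^j(\omega^j(k))$, and
\begin{equation}\label{eq:update}
\omega^i(k+1)=\frac12\omega^i(k)+\frac1{2d^i}\sum_{j\in\cN(i)}\omega^j(k)+\frac1{2d^i}\sum_{j\in\cN(i)}g^j(k).
\end{equation}
The first two terms apply the transition matrix of the lazy random walk. This matrix is self-adjoint for the degree-weighted inner product, and its eigenvalues lie in $[0,1]$. By connectivity, its second largest eigenvalue $\lambda$ is less than $1$. The last term of~\eqref{eq:update} has norm at most $D\alpha_k$. Hence $e_{k+1}\le\lambda e_k+\sqrt d\,D\alpha_k$. The convolution of a summable sequence with a square summable one is square summable, so $\sum_ke_k^2<\infty$. It follows that $e_k\to0$ and $\sum_k\alpha_ke_k<\infty$.

\emph{Step 3: the average converges.} Let $\gamma_k=\alpha_k/(2d)\le1$. Taking the weighted average of~\eqref{eq:update} gives
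\begin{equation*}
\bar\omega_{k+1}=\bar\omega_k-\gamma_k\sum_jE^j\Phi^j(\omega^j(k))=\bar\omega_k-\gamma_k\Phi(\bar\omega_k)+r_k,\qquad\|r_k\|\le\gamma_ke_k .
\end{equation*}
By Step 2, $\sum_k\|r_k\|<\infty$. Let $\omega^*$ be any clearing vector, which exists by Lemma~\ref{lem:clear}, and put $s_k=\|\bar\omega_k-\omega^*\|$. By~\eqref{eq:coco},
\begin{equation*}
\|\bar\omega_k-\gamma_k\Phi(\bar\omega_k)-\omega^*\|^2\le s_k^2-\gamma_k\|\Phi(\bar\omega_k)\|^2 .
\end{equation*}
Thus $s_{k+1}\le s_k+\|r_k\|$, so $s_k$ converges. Furthermore,
\begin{equation*}
s_{k+1}^2\le s_k^2-\gamma_k\|\Phi(\bar\omega_k)\|^2+2s_k\|r_k\|+\|r_k\|^2,
\end{equation*}
which gives $\sum_k\gamma_k\|\Phi(\bar\omega_k)\|^2<\infty$. Since $\sum_k\gamma_k=\infty$ and $(\bar\omega_k)$ is bounded, some subsequence converges to a zero $\omega^\infty$ of $\Phi$. For the choice $\omega^*=\omega^\infty$, the limit of $s_k$ is then $0$, so the whole sequence converges.

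Finally, $e_k\to0$ and $\alpha_k\to0$ imply that $m(k)\to m(\omega^\infty)$. This profile is a NE by Theorem~\ref{thm:ne}, and the allocations converge by continuity.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:bb}}\label{app:bb}
\begin{IEEEproof}
Suppose that such a mechanism exists, and number the users along the path. By Lemma~\ref{lem:move}, there are profiles $m'$ and $m''$ at which every user receives $(1,0)$ and $(0,1)$, respectively. For $S\subseteq\cN$, let $m_S$ agree with $m''$ on $S$ and with $m'$ elsewhere. Put $f(m)=\sum_i(\hat x^i_2(m)-\hat x^i_1(m))$ and $f^+=\max\{f,0\}$. Exact balance gives
\begin{equation*}
p_0f^+(m)=\sum_i\big[\hat t^i(m)-(p_1+p_0)\hat x^i_1(m)-p_2\hat x^i_2(m)\big].
\end{equation*}
Let $V=\{1,2,3,4\}$ and $V'=\{7,8,9,10\}$. The $i$-th summand depends only on the messages in $\cN[i]$, and $\cN[i]$ misses at least one of $V$ and $V'$. Hence
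\begin{equation}\label{eq:add}
f^+(m_\emptyset)+f^+(m_{V\cup V'})=f^+(m_V)+f^+(m_{V'}).
\end{equation}

By safety, each user contributes between $-1$ and $1$ to $f$. At $m_V$, users $1,2,3$ contribute $1$ and users $6,\ldots,10$ contribute $-1$, so $f(m_V)\le3-5+2=0$. In the same way, $f(m_{V'})\le0$. At $m_{V\cup V'}$, users $1,2,3,8,9,10$ contribute $1$, so $f(m_{V\cup V'})\ge6-4=2$. This contradicts~\eqref{eq:add}.
\end{IEEEproof}

\end{document}
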